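# ON THE GENERIC SOLVABILITY OF COMPLEMENTARITY PROBLEMS WITH RESPECT TO NONCONVEX CONES IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a closed cone in a Hilbert space. On its closed convex hull, let $f$ be a coercive sum of a continuous monotone mapping and a completely continuous mapping. We give a necessary and sufficient condition for the complementarity problem with respect to $D$ to be solvable for a generic compact perturbation of $f$. If $f$ is completely continuous and the hull is well-based, the condition is that the weak closure of $D$ be convex. The proof rests on a parametric compactness theorem for everywhere defined maximal monotone operators on Asplund spaces. We also characterize the closed sets whose metric projection, composed with a generic compact mapping, has a fixed point.

**2020 Mathematics Subject Classification:** 90C33, 47H05, 47H10, 46B20.

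**Key Words and Phrases:** complementarity problem, nonconvex cone, exceptional family of elements, monotone operator, Baire category.

## 1. Introduction

Complementarity problems describe equilibria under one-sided constraints in optimization, mechanics and economics. Their existence theory has been built almost entirely for convex cones (see [6], [10] and, for recent work, [18]).

Following a finite-dimensional study [11], Isac [9] considered the problem for a closed *nonconvex* cone $D$ in a Hilbert space. One seeks $x\in D$ such that $f(x)$ lies in the dual of $D$ and is orthogonal to $x$. The cone $D$ has the same dual as its closed convex hull $\mathbf K$. Thus we need a solution of the convex problem which happens to lie in $D$. Isac obtains one when $\mathbf K$ is locally compact, under a boundary condition and a second hypothesis, imposed at every point of $\mathbf K\setminus D$ in a ball, which keeps the solutions of regularized problems out of that set. He also proposes to study the fixed points of set-valued mappings built from the projection onto $D$.

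The basic question is whether a nonconvex cone can have an existence theory with no hypothesis of this second kind. The theory of equilibria on nonconvex sets [3] does not answer it, since it works with local tangent and normal cones. Purification by Lyapunov's theorem, as in [22], needs pointwise constraints and an interaction through finitely many averages.

We answer the question for coercive mappings $f=A+T$, with $A$ continuous and monotone and $T$ completely continuous. In a separable space, solvability for *every* compact perturbation of $f$ forces $D$ to be convex. Solvability for a *generic* compact perturbation holds if and only if $D$ is dense in $\mathbf K$ for a weak convergence determined by $A$ (Theorem 3). When $\mathbf K$ is well-based, this condition also gives the solvability of Isac's $\varepsilon$-complementarity problem for $f$ itself. Many nonconvex cones satisfy the condition, but none with a locally compact hull does. Theorem 4 and Corollary 2 give the corresponding characterization for fixed points of the projection.

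Our method is a parametric counterpart of the theorems of Asplund [1], Kenderov [12] and Stegall [23]. Those theorems give compactness at one generic value of a linear parameter. A fixed point argument needs it at all the values of a compact mapping simultaneously. Theorem 1 provides this, for everywhere defined maximal monotone operators on Asplund spaces.

The closest results known to us are the angle-smallness and cone-smallness theorems of Preiss and Zajíček [20], [24], whose use of monotonicity we borrow, and a theorem of Lindenstrauss and Preiss [15]. The latter gives Fréchet differentiability of a continuous convex function at *almost every* point of a generic smooth surface, in a space with separable dual. We obtain a weaker property, but at *every* point of a generic continuous surface. The idea that points of weak-to-norm continuity belong to a weakly dense closed set comes from the Baire category method for differential inclusions [7], [13].

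## 2. Preliminaries

Throughout, $(H,\langle\cdot,\cdot\rangle)$ is a real Hilbert space, not necessarily separable, and $\rightharpoonup$ denotes weak convergence. A *cone* is a non-empty set $D$ with $\lambda D\subset D$ for all $\lambda\ge0$. Its closed convex hull is $\mathbf K(D)$, and
$$D^*=\{u\in H\mid \langle x,u\rangle\ge0\text{ for all }x\in D\}=\mathbf K(D)^*.$$
A closed convex cone $\mathbf K$ is *well-based* if there is $e\in H$ with $\langle e,x\rangle\ge\|x\|$ on $\mathbf K$. We put $\mathbf K_r=\{x\in\mathbf K\mid\|x\|\le r\}$. The normal cone to a closed convex set $X$ is denoted by $N_X$.

A mapping is *completely continuous* if it is continuous and takes bounded sets to relatively compact sets. It is *compact* if it is continuous and its whole range is relatively compact. The compact mappings from $Z\subset H$ into $H$ form a Banach space $\mathcal C(Z)$ under the supremum norm. A property holds for a *generic* element of a Banach space if it holds on a dense $G_\delta$ set.

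We call $f:\mathbf K\to H$ *coercive* if, for every $x\in\mathbf K$,
$$\frac{\langle f(y),y-x\rangle}{\|y\|}\to+\infty\quad\text{as }\|y\|\to\infty,\ y\in\mathbf K .$$
Bounded perturbations preserve coercivity. Strongly monotone mappings are coercive. If $\mathbf K$ is well-based, then $A+\langle e,\cdot\rangle e$ is coercive for every monotone $A$.

A Banach space $Y$ is an *Asplund space* if and only if every non-empty bounded subset of $Y^*$ has non-empty relatively weak\* open subsets of arbitrarily small diameter [17]. Hilbert spaces are Asplund spaces. We use the following standard facts.

**(p1)** [19] Let $M:Y\to2^{Y^*}$ be maximal monotone and *everywhere defined*, that is, with non-empty values. Then $M$ is locally bounded and norm-to-weak\* upper semicontinuous, with convex weak\* compact values. Hence, if its graph $G$ carries the norm $\times$ weak\* topology, the projection $\pi:G\to Y$ is a closed mapping with compact fibres.

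**(p2)** [2], [21] If $M$ is maximal monotone on $H$, then $I+M$ is onto. If $X\subset H$ is non-empty, bounded, closed and convex and $A:X\to H$ is continuous and monotone, then $(A+N_X)^{-1}$ is maximal monotone and everywhere defined.

**(p3)** Every point in the weak closure of a bounded subset of a Hilbert space is the weak limit of a sequence from that subset.

## 3. Complementarity problems

Let $D\subset H$ be a closed cone, $\mathbf K=\mathbf K(D)$, $f:\mathbf K\to H$ and $\varepsilon>0$. The two problems of [9] are
$$NCP(f,D):\ \text{find }x\in D\text{ with }f(x)\in D^*\text{ and }\langle x,f(x)\rangle=0,$$
$$\varepsilon\text{-}CP(f,D):\ \text{find }x\in D\text{ with }f(x)\in D^*\text{ and }|\langle x,f(x)\rangle|\le\varepsilon .$$

**Definition 1.** *Let $A:\mathbf K\to H$ be monotone. The $A$-closure $D^A$ is the set of points $x\in\mathbf K$ for which there are sequences $x_n\in D$ and $u_n\in\mathbf K^*$ such that*
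$$x_n\rightharpoonup x,\qquad \|Ax_n-u_n-Ax\|\to0,\qquad\langle x_n,u_n\rangle\to0. \tag{1}$$

Clearly $D\subset D^A\subset\mathbf K$. In the most common cases the vectors $u_n$ are not needed.

**Proposition 1.** *(a) Suppose that $\langle Ax-Ay,x-y\rangle\ge c\|Ax-Ay\|^2$ on $\mathbf K$ for some $c>0$. Then $x\in D^A$ if and only if there are $x_n\in D$ with $x_n\rightharpoonup x$ and $\|Ax_n-Ax\|\to0$.*

*(b) If $A=0$ and $\mathbf K$ is well-based, then $D^A$ is the weak closure of $D$.*

*(c) If $A$ is strongly monotone, or if $\mathbf K$ is locally compact, then $D^A=D$.*

**Proof.** Under (1),
$$0\le\langle Ax_n-Ax,x_n-x\rangle=\langle u_n,x_n\rangle-\langle u_n,x\rangle+o(1)\le o(1).$$
This gives (a), the converse being obtained with $u_n=0$. It also gives the first case of (c). In the second case, bounded sequences in $\mathbf K$ are relatively compact. For (b), a point $x$ in the weak closure of $D$ is in the weak closure of the bounded set $\{y\in D\mid\langle e,y\rangle<\langle e,x\rangle+1\}$, and (p3) applies. $\square$

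In the following examples $\mathbf K$ is well-based and $D^A=\mathbf K$.

(1) Let $D=\{(t,v)\in\mathbb R\times\ell_2\mid\|v\|=t\}$ be the boundary of the Lorentz cone, and let $A=0$. Here we use that a sphere in $\ell_2$ is weakly dense in the ball.

(2) Let $S\subset\mathbb R^k$ be non-empty and compact, for example a finite set of operating modes. Let $A=0$ and
$$D=\{(t,v)\in\mathbb R_+\times L^2(0,1;\mathbb R^k)\mid v(s)\in tS\text{ a.e.}\}.$$
Rapid switching between modes shows that the weak closure is obtained by replacing $S$ by its convex hull.

(3) On the torus $\mathbb T^k$, $k\ge2$, let
$$D=\{(t,v)\in\mathbb R\times L^2(\mathbb T^k;\mathbb R^k)\mid |v(s)|=t\text{ a.e.}\}.$$
Let $A(t,v)=(0,\Gamma v)$, where $\Gamma$ is the orthogonal projection onto gradient fields. This noncompact operator, and the following approximation, come from micromagnetics [8]. Let $v=\sum_j1_{E_j}v_j$ be a simple function with $|v_j|<t$, and let $e_1=(1,0,\dots,0)$. Choose periodic two-valued functions $\psi_j$ of mean zero with $|v_j+\psi_je_1|=t$. The fields
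$$v+\sum_j1_{E_j}(s)\,\psi_j(ns_2)\,e_1$$
have length $t$ and converge weakly to $v$. Their images under $\Gamma$ converge in norm, because the Fourier multiplier $\xi_1\xi/|\xi|^2$ tends to zero when $|\xi_2|\to\infty$ with $\xi_1$ bounded. A diagonal argument gives $D^A=\mathbf K=\{(t,v)\mid|v|\le t\text{ a.e.}\}$.

## 4. Compactness points and exceptional families of elements

**Definition 2.** *Let $M:Y\to2^{Y^*}$. We call $p\in Y$ a compactness point of $M$ if, whenever $p_n\to p$ and $x_n\in M(p_n)$, the sequence $\{x_n\}$ has a norm convergent subsequence. The set of these points is denoted by $\Omega(M)$.*

**Theorem 1.** *Let $Y$ be an Asplund space and let $M:Y\to2^{Y^*}$ be maximal monotone and everywhere defined. Then $Y\setminus\Omega(M)$ is covered by countably many closed sets $\Sigma$ with the following property: for every compact metric space $Q$, the set*
$$\{\gamma\in C(Q,Y)\mid\gamma(Q)\cap\Sigma=\emptyset\}$$
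*is open and dense. In particular, $\gamma(Q)\subset\Omega(M)$ for a generic $\gamma\in C(Q,Y)$.*

**Proof.** We use the notation of (p1). For $\varepsilon>0$, let $B_\varepsilon$ be the set of points of $G$ all of whose neighborhoods $W\subset G$ satisfy
$$\operatorname{diam}\{x\mid(p,x)\in W\text{ for some }p\}>\varepsilon .$$
This set is closed in $G$, so $\Sigma_\varepsilon=\pi(B_\varepsilon)$ is closed in $Y$.

Suppose that $p\notin\bigcup_k\Sigma_{1/k}$, $p_n\to p$ and $x_n\in M(p_n)$. By (p1), the sequence $(p_n,x_n)$ has a cluster point $(p,x)\in G$. This point lies in no $B_{1/k}$, so $x$ is a cluster point of $\{x_n\}$ in norm. Thus the sets $\Sigma_{1/k}$ cover $Y\setminus\Omega(M)$.

Fix $\varepsilon$. The mappings which miss $\Sigma_\varepsilon$ clearly form an open set. We prove its density in four steps.

*Step 1. For every non-empty closed $F\subset\Sigma_\varepsilon$ and every $\eta>0$, there are a non-empty relatively open set $U\subset F$ and a mapping $s:U\to Y^*$ such that*
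$$(p,s(p))\in B_\varepsilon\ \text{ for }p\in U,\qquad\operatorname{diam}s(U)\le\eta. \tag{2}$$

Since the fibres of $\pi$ are compact, Zorn's Lemma gives a minimal closed set $B\subset B_\varepsilon$ with $\pi(B)=F$. Take an open ball $V$ which meets $F$ and on which $M$ is bounded. Some weak\* open set $O$ meets $\{x\mid(p,x)\in B,\ p\in V\}$ in a non-empty set of diameter at most $\eta$. Put $W=B\cap(V\times O)$.

By minimality, the closed set $\pi(B\setminus W)$ is a proper subset of $F$. Let $U$ be its complement in $F$. For $p\in U$ choose any $(p,s(p))\in B$. This point lies in $W$, so (2) holds.

*Step 2. Let $Q\subset\mathbb R^d$ be compact, and let $U$ and $s$ satisfy (2) with $\eta=\varepsilon/(40(d+1))$. For all $\gamma\in C(Q,Y)$ and $t>0$, there is $\gamma'\in C(Q,Y)$ with $\|\gamma'-\gamma\|\le t$ and $\gamma'(Q)\cap U=\emptyset$.*

Cover $Q$ by finitely many non-empty open sets $O_i$ such that $\operatorname{diam}\gamma(O_i)<t$ and no point lies in more than $d+1$ of them. Let $\{\phi_i\}$ be a subordinate partition of unity. Number the sets so that $\operatorname{dist}(\gamma(O_i),U)<2t$ exactly for $i=1,\dots,m$. For these indices choose $p_i\in U$ with
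$$\|\gamma(z)-p_i\|<3t\quad\text{for all }z\in O_i .$$

We choose successively, for $i=1,\dots,m$, a point $(p_i',x_i')\in G$ and a vector $w_i\in Y$ with $\|w_i\|\le1$, such that $\nu_i=x_i'-s(p_i)$ satisfies:

(a) $\|p_i'-p_i\|\,(\|\nu_i\|+\eta)\le\eta t$;

(b) $|\langle\gamma(z)-p_i,\nu_i\rangle|\le\eta t$ for all $z\in Q$, and $|\langle w_j,\nu_i\rangle|\le\eta$ for $j<i$;

(c) $\langle w_i,\nu_j\rangle=0$ for $j<i$, and $\langle w_i,\nu_i\rangle>\varepsilon/5$.

To see that this is possible, recall that $(p_i,s(p_i))\in B_\varepsilon$. So there is a net $(p_\alpha,x_\alpha)$ converging to this point in $G$, such that $\nu_\alpha=x_\alpha-s(p_i)$ has norm greater than $\varepsilon/2$. The net $\nu_\alpha$ is eventually bounded and weak\* null. It therefore tends to zero uniformly on compact subsets of $Y$, and (a) and (b) hold eventually.

Let $L=\operatorname{span}\{\nu_j\mid j<i\}$. We claim that eventually $\operatorname{dist}(\nu_\alpha,L)>\varepsilon/5$. Otherwise, along a subnet, $\|\nu_\alpha-l_\alpha\|\le\varepsilon/5$ with $l_\alpha\in L$ converging in norm to some $l$. Weak\* lower semicontinuity of the norm gives $\|l\|\le\varepsilon/5$. Then $\limsup\|\nu_\alpha\|\le2\varepsilon/5$ along the subnet, which is impossible. Since $L$ is finite-dimensional,
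$$\operatorname{dist}(\nu,L)=\sup\{\langle w,\nu\rangle\mid w\in Y,\ \|w\|\le1,\ \langle w,l\rangle=0\text{ for all }l\in L\}.$$
This provides $w_i$ as in (c).

Now put
$$\gamma'=\gamma+t\sum_{i=1}^m\phi_iw_i .$$
Then $\|\gamma'-\gamma\|\le t$. Suppose that $p=\gamma'(z)\in U$ for some $z$. Choose $i$ with $\phi_i(z)\ge1/(d+1)$. As $\operatorname{dist}(\gamma(z),U)\le t$, we have $i\le m$, and hence $\|p-p_i\|<4t$. By (b) and (c),
$$\langle p-p_i,\nu_i\rangle\ge\frac{\varepsilon t}{5(d+1)}-2\eta t=6\eta t. \tag{3}$$
Monotonicity, applied to $(p,s(p))$ and $(p_i',x_i')$, gives
$$\langle p-p_i',\nu_i\rangle\le\langle p-p_i',s(p)-s(p_i)\rangle\le\eta\|p-p_i'\|.$$
Together with (a), this yields
$$\langle p-p_i,\nu_i\rangle\le\eta\|p-p_i\|+\|p_i'-p_i\|(\eta+\|\nu_i\|)\le5\eta t,$$
which contradicts (3).

*Step 3. If $Q\subset\mathbb R^d$ is compact, the mappings which miss $\Sigma_\varepsilon$ are dense in $C(Q,Y)$.*

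Call a closed set $N\subset Y$ *thin* if the mappings which miss $N$ are dense in $C(Q,Y)$. By Baire's Theorem, a closed set covered by countably many thin sets is thin.

Say that $N$ is *thin at* $p$ if $N\cap V$ is thin for some closed ball $V$ of positive radius centered at $p$. A closed set which is thin at every point is thin. Indeed, given $\gamma$, the interiors of finitely many such balls $V_j$ cover $\gamma(Q)$. They also cover $\gamma'(Q)$ for all $\gamma'$ near $\gamma$, and we can choose $\gamma'$ to miss every $N\cap V_j$.

Let $F\subset\Sigma_\varepsilon$ be the closed set of points at which $\Sigma_\varepsilon$ is not thin, and suppose that $F\neq\emptyset$. Take $U\subset F$ from Step 1, with $\eta$ as in Step 2. Choose $p\in U$ and a closed ball $V$ about $p$ with $V\cap F\subset U$. By Step 2, $V\cap F$ is thin. Each closed set
$$N_k=\{y\in\Sigma_\varepsilon\mid\operatorname{dist}(y,F)\ge1/k\}$$
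is thin at every point, hence thin. These sets, together with $V\cap F$, cover $V\cap\Sigma_\varepsilon$. So $\Sigma_\varepsilon$ is thin at $p$, a contradiction. Therefore $F=\emptyset$ and $\Sigma_\varepsilon$ is thin.

*Step 4.* Let $Q$ be any compact metric space. By a partition of unity, approximate $\gamma\in C(Q,Y)$ by a continuous mapping $\gamma_1$ with values in a finite-dimensional subspace. By Step 3, approximate the inclusion $\gamma_1(Q)\to Y$ by a mapping $\gamma_2$ which misses $\Sigma_\varepsilon$. Then $\gamma_2\circ\gamma_1$ approximates $\gamma$ and misses $\Sigma_\varepsilon$. $\square$

**Remarks.** 1. Translations of $\gamma$ do not suffice in Theorem 1, even in $\ell_2$. Let $M$ be the subdifferential of the equivalent norm of Matoušek and Matoušková [16], which is Fréchet differentiable only on an Aronszajn null set. A point of Gâteaux differentiability lying in $\Omega(M)$ is a point of Fréchet differentiability. Since Gâteaux differentiability fails only on an Aronszajn null set, $\Omega(M)$ is contained in such a set. It therefore contains no translate of the cube $\prod_k[0,2^{-k}]$ (see [4, Chapter 6]).

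2. The theorem fails in $\ell_1$. Changing one distant coordinate shows that the subdifferential of its norm has no compactness point.

We now return to $H$. In the next two lemmas, $M$ is maximal monotone and everywhere defined on $H$.

**Lemma 1.** *Let $X$ be a closed convex set containing the range of $M$, and let $X\subset Z\subset H$. Let $S:Z\to H$ be continuous, with $S(X)$ relatively compact. For a generic $g\in\mathcal C(Z)$, the set $Q_g=\overline{(S+g)(X)}$ lies in $\Omega(M)$. For every such $g$, the set $M(Q_g)$ is compact, and there is $x\in X$ with $x\in M(S(x)+g(x))$.*

**Proof.** Let $\Sigma$ be one of the closed sets of Theorem 1. Since $Q_g$ is compact, the condition $Q_g\cap\Sigma=\emptyset$ is open in $g$.

Given $g$ and $\delta>0$, Theorem 1 provides a continuous $w:Q_g\to H$ with $\|w\|\le\delta$ and $(I+w)(Q_g)\cap\Sigma=\emptyset$. By Dugundji's Theorem, extend $w$ continuously to $H$ with values in the convex hull of $w(Q_g)$. Then $g'=g+w\circ(S+g)$ belongs to $\mathcal C(Z)$, $\|g'-g\|\le\delta$, and $Q_{g'}\subset(I+w)(Q_g)$. So the condition holds on a dense set, and the first assertion follows.

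If $Q_g\subset\Omega(M)$, then $M(Q_g)$ is compact, by Definition 2 and the closedness of the graph of $M$. On the compact convex set $\overline{\operatorname{conv}}\,M(Q_g)\subset X$, the mapping $M\circ(S+g)$ has a closed graph and non-empty convex values contained in that set. The Kakutani–Fan–Glicksberg Theorem gives a fixed point. $\square$

The next lemma is a form of the Brøndsted–Rockafellar argument [5].

**Lemma 2.** *Let $p_n\to p\in\Omega(M)$ and $\delta_n\to0$. Suppose that*
$$\langle p'-p_n,x'-x_n\rangle\ge-\delta_n\quad\text{whenever }x'\in M(p').$$
*Then $\{x_n\}$ is relatively compact.*

**Proof.** By (p2), choose $x_n'\in M(p_n')$ with $p_n'+x_n'=p_n+x_n$. The hypothesis gives $\|p_n'-p_n\|^2=\|x_n'-x_n\|^2\le\delta_n$. Now apply Definition 2 to the subsequences of $(p_n',x_n')$. $\square$

**Definition 3.** [10] *An exceptional family of elements (EFE) for $f$, with respect to a closed convex cone $\mathbf K$, is a family $\{x_r\}_{r>0}\subset\mathbf K$ such that $\|x_r\|\to\infty$ as $r\to\infty$ and each $x_r$ solves $NCP(f+\mu_rI,\mathbf K)$ for some $\mu_r>0$.*

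Carbone and Zabreiko [6] obtain an alternative for completely continuous mappings which are *regular*, that is, whose graph is sequentially closed for the weak $\times$ norm topology (see [9, Theorem 3]). The following generic alternative needs no regularity, allows a monotone term, and also locates the solutions.

**Theorem 2.** *Let $\mathbf K\subset H$ be a closed convex cone and let $f=A+T$, where $A:\mathbf K\to H$ is continuous and monotone and $T:\mathbf K\to H$ is completely continuous. For a generic $g\in\mathcal C(\mathbf K)$ the following hold.*

*(1) Either $NCP(f+g,\mathbf K)$ has a solution, or $f+g$ has an EFE with respect to $\mathbf K$.*

*(2) The solutions of $NCP(f+g,\mathbf K)$ in any closed ball form a compact set.*

*(3) For every closed cone $D$ with $\mathbf K(D)=\mathbf K$, each solution of $NCP(f+g,\mathbf K)$ which lies in $D^A$ lies in $D$.*

**Proof.** For each integer $r\ge1$, apply Lemma 1 with $M_r=(A+N_{\mathbf K_r})^{-1}$, $X=\mathbf K_r$, $Z=\mathbf K$, $S=-T$, and with $-g$ in place of $g$. For a generic $g$ we obtain
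$$Q_r:=\overline{-(T+g)(\mathbf K_r)}\subset\Omega(M_r)\quad\text{for all integers }r\ge1. \tag{4}$$
Fix such a $g$.

(1) Lemma 1 gives $x_r\in\mathbf K_r$ with $-(f+g)(x_r)\in N_{\mathbf K_r}(x_r)$. Since $\mathbf K$ meets the interior of the ball, the sum rule for normal cones applies. It shows that $x_r$ solves $NCP(f+g+\mu_rI,\mathbf K)$ for some $\mu_r\ge0$, with $\mu_r=0$ if $\|x_r\|<r$. If some $\mu_r$ vanishes, we have a solution. Otherwise $\{x_{\lceil r\rceil}\}_{r>0}$ is an EFE.

(2) The solutions in $\mathbf K_r$ form a closed subset of the compact set $M_r(Q_r)$.

(3) Let $x\in D^A$ be a solution, and take $x_n,u_n$ as in Definition 1. Choose an integer $r\geq1$ such that $\mathbf K_r$ contains $x$ and all $x_n$. Put
$$u=(f+g)(x),\qquad p=-(T+g)(x)=Ax-u,\qquad p_n=Ax_n-u_n-u .$$
Then $u\in\mathbf K^*$, $\langle x,u\rangle=0$ and $p_n\to p$. By (4), $p\in\Omega(M_r)$.

If $x'\in M_r(p')$, then $p'=Ax'+v'$ with $v'\in N_{\mathbf K_r}(x')$. Hence
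$$\begin{aligned}\langle p'-p_n,x'-x_n\rangle&=\langle Ax'-Ax_n,x'-x_n\rangle+\langle v',x'-x_n\rangle+\langle u_n+u,x'-x_n\rangle\\&\ge-\langle u_n+u,x_n\rangle .\end{aligned}$$
The last expression does not depend on $(p',x')$ and tends to zero. By Lemma 2, $\{x_n\}$ is relatively compact. So $x_n\to x$ in norm, and $x\in D$. $\square$

## 5. A necessary and sufficient condition for solvability with respect to nonconvex cones

The following theorem is our main result.

**Theorem 3.** *Let $D\subset H$ be a closed cone and $\mathbf K=\mathbf K(D)$. Let $A:\mathbf K\to H$ be continuous and monotone, let $T:\mathbf K\to H$ be completely continuous, and suppose that $f=A+T$ is coercive. The following statements are equivalent.*

*(i) $D^A=\mathbf K$.*

*(ii) For a generic $g\in\mathcal C(\mathbf K)$, the problems $NCP(f+g,D)$ and $NCP(f+g,\mathbf K)$ have the same solution set, and this set is non-empty and compact.*

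*(iii) $NCP(f+g,D)$ is solvable for all $g$ in a dense subset of $\mathcal C(\mathbf K)$.*

*(iv) For every $g\in\mathcal C(\mathbf K)$, the vectors $q$ for which $NCP(f+g+q,D)$ is solvable are dense in $H$.*

*If $\mathbf K$ is well-based, they are also equivalent to:*

*(v) $\varepsilon\text{-}CP(f+g,D)$ is solvable for every $g\in\mathcal C(\mathbf K)$ and every $\varepsilon>0$.*

**Proof.** (i) $\Rightarrow$ (ii). An EFE for $f+g$ would satisfy $\langle(f+g)(x_r),x_r\rangle=-\mu_r\|x_r\|^2\le0$, contrary to coercivity. Coercivity also bounds the solution set. So (ii) follows from Theorem 2.

(ii) $\Rightarrow$ (iii) is immediate.

(iii) $\Rightarrow$ (iv). Given $g$, $q_0$ and $\delta>0$, choose $g'$ within $\delta$ of $g+q_0$ such that $NCP(f+g',D)$ has a solution $x$. Put $q=g'(x)-g(x)$. Then $\|q-q_0\|\le\delta$ and $x$ solves $NCP(f+g+q,D)$.

(iv) $\Rightarrow$ (v), for well-based $\mathbf K$. For $0<\tau\le1$, choose $q$ with $\|q+\tau e\|\le\tau$ such that $NCP(f+g+q,D)$ has a solution $x$. Then $-q\in\mathbf K^*$, so $(f+g)(x)\in\mathbf K^*$. Moreover,
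$$|\langle x,(f+g)(x)\rangle|=|\langle x,q\rangle|\le\tau(1+\|e\|)\|x\| .$$
Coercivity bounds $\|x\|$ independently of $\tau$, so it suffices to take $\tau$ small.

Each of (iv) and (v) implies the following property.

$(*)$ *For all $g\in\mathcal C(\mathbf K)$ and $\delta>0$, there are $y\in D$ and $u\in\mathbf K^*$ with $\|(f+g)(y)-u\|\le\delta$ and $\langle y,u\rangle\le\delta$.*

It remains to prove that $(*)$ implies (i). Fix $x\in\mathbf K$. By coercivity, choose $R\ge1$ such that
$$\langle f(y),y-x\rangle\ge\|y-x\|\quad\text{for }y\in\mathbf K,\ \|y-x\|\ge R .$$
Put $S(y)=T(y)+Ax$. There are a number $m$ and a finite-dimensional subspace $E$ such that $\|S(y)\|\le m$ and $\operatorname{dist}(S(y),E)\le1/4$ whenever $y\in\mathbf K$ and $\|y-x\|\le R+1$. Put $\lambda=m^2+1$. Let $\theta:\mathbf K\to[0,1]$ be continuous, equal to $1$ for $\|y-x\|\le R$ and to $0$ for $\|y-x\|\ge R+1$.

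For an orthogonal projection $P$ of finite rank whose range contains $E$, define $g\in\mathcal C(\mathbf K)$ by
$$g(y)=\theta(y)\big(\lambda P(y-x)-S(y)\big). \tag{5}$$
If $\|y-x\|\le R+1$ and $a=\|P(y-x)\|$, then
$$\langle\lambda P(y-x)-S(y),y-x\rangle\ge\lambda a^2-ma-\tfrac14\|y-x\|\ge-\tfrac14-\tfrac14\|y-x\| .$$
Consequently,
$$\langle(f+g)(y),y-x\rangle\ge\tfrac12\|y-x\|\quad\text{for }\|y-x\|\ge R. \tag{6}$$

Take $y,u$ from $(*)$, with $\delta<1/4$. Since $\langle x,u\rangle\ge0$,
$$\langle(f+g)(y),y-x\rangle\le\delta(1+\|y-x\|). \tag{7}$$
By (6) and (7), $\|y-x\|<R$. Therefore
$$(f+g)(y)=Ay-Ax+\lambda P(y-x).$$
Monotonicity and (7) now give
$$\lambda\|P(y-x)\|^2\le\delta(1+R),\qquad\|Ay-u-Ax\|\le\delta+\sqrt{\lambda\delta(1+R)}. \tag{8}$$
The numbers $R$ and $\lambda$ depend neither on $P$ nor on $\delta$.

Apply this successively with $\delta_n\to0$, obtaining $y_n$ and $u_n$. At stage $n$, take a projection $P_n$ whose range contains $E$ and $y_1-x,\dots,y_{n-1}-x$. By (8), $\langle y_n-x,y_k-x\rangle\to0$ as $n\to\infty$, for each $k$. The sequence $\{y_n-x\}$ is bounded and lies in the closed span of its terms, so it is weakly null. Also $\|Ay_n-u_n-Ax\|\to0$ and $0\le\langle y_n,u_n\rangle\le\delta_n$. Thus $x\in D^A$. $\square$

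The weak closure of $D$ is convex exactly when it equals $\mathbf K(D)$. So Proposition 1(b) gives the following case.

**Corollary 1.** *Let $D$ be a closed cone with $\mathbf K(D)$ well-based, and let $f:\mathbf K(D)\to H$ be coercive and completely continuous. Then $NCP(f+g,D)$ is solvable for a generic compact $g$ if and only if the weak closure of $D$ is convex. In that case $\varepsilon\text{-}CP(f,D)$ is solvable for every $\varepsilon>0$.*

**Remarks.** 1. Suppose that $D$ is nonconvex, and either $\mathbf K$ is locally compact or $f$ is a completely continuous field ($A=I$). By Proposition 1(c) and Theorem 3, every coercive $f$ of our class has a non-empty open set of compact perturbations for which the problem is unsolvable. This explains why [9] needs a hypothesis beyond a growth or boundary condition.

2. If $H$ is separable and $D$ is nonconvex, "generic" cannot be replaced by "every". Take $x\in\mathbf K\setminus D$ and a compact, self-adjoint, positive and injective operator $C$. Add $\theta(y)C(y-x)$ to the mapping (5). Inequality (6) remains true, and any solution $y$ must satisfy $\langle C(y-x),y-x\rangle\le0$. Hence $y=x\notin D$.

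3. Perturbation may be needed even for a convex cone. Let $H$ be separable and let $\mathbf K$ be well-based but not locally compact. By Klee's theorem [14], the noncompact convex set $\mathbf K_1$ has a continuous self-mapping without fixed points. Composing it with the radial retraction, we get a continuous $\kappa:\mathbf K\to\mathbf K_1$ without fixed points. With $C$ as above, put
$$f(y)=(C+\langle e,\cdot\rangle e)(y-\kappa(y)).$$
This mapping is coercive and completely continuous. Since $\langle f(y),\kappa(y)-y\rangle<0$ for all $y\in\mathbf K$, the problem $NCP(f,\mathbf K)$ has no solution.

## 6. Proximal analysis and fixed points with respect to nonconvex sets

The second approach of [9] leads to the set-valued mapping $x\mapsto Proj_D[x-\alpha f(x)]$, where $Proj_D(p)$ is the set of points of $D$ nearest to $p$. Its values may be nonconvex and, without local compactness, empty. We treat the case in which $I-\alpha f$ is compact, within a more general setting.

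Let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below, with $\varphi(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Let $\Pi(p)$ be the set of minimizers of $\varphi-\langle p,\cdot\rangle$. Let $\overline\varphi$ be the function whose epigraph is the weak closure of the epigraph of $\varphi$. The biconjugate satisfies $\varphi^{**}\le\overline\varphi$, with equality if and only if $\overline\varphi$ is convex.

**Theorem 4.** *For $\varphi$ as above, the following statements are equivalent.*

*(i) $\overline\varphi$ is convex.*

*(ii) $\Pi\circ g$ has a fixed point for a generic $g\in\mathcal C(H)$.*

*(iii) $\Pi\circ g$ has a fixed point for all $g$ in a dense subset of $\mathcal C(H)$.*

**Proof.** The conjugate $\varphi^*$ is finite, convex and continuous. So $M=\partial\varphi^*$ is maximal monotone and everywhere defined, and $\Pi(p)\subset M(p)$.

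(i) $\Rightarrow$ (ii). By Lemma 1, with $X=Z=H$ and $S=0$, it suffices to show that $M(p)\subset\Pi(p)$ for $p\in\Omega(M)$. Let $x\in M(p)$. Then
$$\overline\varphi(x)=\varphi^{**}(x)=\langle p,x\rangle-\varphi^*(p).$$
The part of the epigraph of $\varphi$ below the level $\overline\varphi(x)+1$ is bounded. By (p3), there are $x_n\rightharpoonup x$ with
$$\delta_n:=\varphi(x_n)+\varphi^*(p)-\langle p,x_n\rangle\to0 .$$
For $x'\in M(p')$ we have
$$\langle p'-p,x'\rangle\ge\varphi^*(p')-\varphi^*(p)\ge\langle p'-p,x_n\rangle-\delta_n .$$
By Lemma 2, $x_n\to x$ in norm. Lower semicontinuity gives $\varphi(x)\le\langle p,x\rangle-\varphi^*(p)$, that is, $x\in\Pi(p)$.

(ii) $\Rightarrow$ (iii) is immediate.

(iii) $\Rightarrow$ (i). First let $a\in M(p)$ for some $p$. For an orthogonal projection $P$ of finite rank with $Pp=p$, put
$$g(y)=p-\frac{P(y-a)}{1+\|P(y-a)\|}.$$
Choose $g_n\to g$ and $y_n\in\Pi(p_n)$, where $p_n=g_n(y_n)$. The sequence $\{p_n\}$ is bounded, and the growth of $\varphi$ then bounds $\{y_n\}$. Since $\langle p_n-p,y_n-a\rangle\ge0$,
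$$\frac{\|P(y_n-a)\|^2}{1+\|P(y_n-a)\|}\le\|g_n-g\|\,\|y_n-a\|\to0 .$$
Hence $Py_n\to Pa$ and $p_n\to p$. It follows that
$$\varphi(y_n)=\langle p_n,y_n\rangle-\varphi^*(p_n)\le\varphi^{**}(a)+\langle p_n,y_n-a\rangle\to\varphi^{**}(a).$$
As $P$ was arbitrary, $\overline\varphi(a)\le\varphi^{**}(a)$.

Now let $a$ be any point with $\varphi^{**}(a)<\infty$. The minimizers $a_k$ of $\varphi^{**}+k\|\cdot-a\|^2$ lie in the range of $M$, converge to $a$, and satisfy $\varphi^{**}(a_k)\le\varphi^{**}(a)$. So $\overline\varphi(a)\le\liminf\overline\varphi(a_k)\le\varphi^{**}(a)$. Thus $\overline\varphi=\varphi^{**}$. $\square$

Taking $\varphi(x)=\frac12\|x\|^2$ on $D$ and $\varphi=+\infty$ elsewhere, we have $\Pi=Proj_D$.

**Corollary 2.** *Let $D\subset H$ be non-empty and closed. The mapping $x\mapsto Proj_D[g(x)]$ has a fixed point for a generic $g\in\mathcal C(H)$ if and only if the weak closure of $\{(x,t)\in D\times\mathbb R\mid t\ge\|x\|^2\}$ is convex.*

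**Remark.** The condition holds for $D=\{v\in L^2(0,1;\mathbb R^k)\mid v(s)\in S\text{ a.e.}\}$, where $S$ is any closed cone in $\mathbb R^k$. Indeed, let $v,w\in D$ and $\lambda\in[0,1]$, and choose sets $E_n$ with $1_{E_n}\to\lambda$ weak\* in $L^\infty$. The functions $1_{E_n}v+(1-1_{E_n})w$ belong to $D$ and converge weakly to $\lambda v+(1-\lambda)w$. Their squared norms converge to $\lambda\|v\|^2+(1-\lambda)\|w\|^2$.

## 7. Comments

For the classes of mappings considered here, Theorem 3 and Corollary 2 determine exactly when the two problems proposed in [9] are generically solvable. In both cases convexity is needed only after passing to a suitable weak closure.

Two limits of the results should be noted. Theorem 2 needs no coercivity, but our proof of necessity in Theorem 3 uses it. For constant perturbations $q$ we have proved solvability on a dense set, and we do not know whether this set is always residual.
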